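# Estimating Repair-Based Degrees of Inconsistency under Binary Denial Constraints: Sampling and Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the repair-based inconsistency degree of a database can be estimated from an arbitrarily small fraction of its tuples, for every set of denial constraints with at most two database atoms each. We consider statistics that read only the conflicts inside a uniform sample, have arbitrarily small additive error, and fail with exponentially small probability. Such statistics attain an approximation ratio exactly when, on conflict graphs of bounded degree, the frequencies of neighborhoods determine the inconsistency degree within that ratio. The same characterization holds for a measure that counts consistent sub-instances. It follows that ratio 2 is always attainable, and ratio 1 when the conflict graphs are perfect or claw-free. For $\sigma$ functional dependencies we obtain ratio $2-2^{1-\sigma}$, and show that in the worst case any better ratio requires a constant fraction of the tuples. The results concern sample size; the statistics are not computationally efficient.

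## 1 Introduction

The inconsistency degree of a database is the smallest fraction of its tuples whose deletion restores consistency. Bertossi [4] investigated this measure for denial constraints (DCs), extending the $g_3$ error that Kivinen and Mannila [13] used for functional dependencies (FDs). In [4, Sec. 8.2] he asked which statistics of a sample give the best estimates of it.

A small sample misses almost all conflicts of a tuple that has few of them, but it displays densely conflicting regions well. A database can mix both kinds of structure at all scales. Even with access to the whole database, the measure is APX-hard for many sets of FDs [17].

Earlier work addresses parts of the question. Kivinen and Mannila use samples to test an FD. For one key, the problem amounts to counting distinct values, which takes order $n/\log n$ samples [25]. Miao et al. [19] obtain ratio $2-2^{1-\sigma}$ for $\sigma$ FDs by reading the whole database, and ratio 2, with additive error, by an estimator that actively queries it. For graphs of bounded degree there are constant-query algorithms [20, 21], and neighborhood information can be recovered from random samples or random-order streams [15, 23]. Without a degree bound, Kapralov et al. [12] study matchings from edge samples, and Blais and Seth [5] analyze vertex samples at the much coarser scale of $\varepsilon n^2$ edges.

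We answer the question for *binary* DCs, which have at most two database atoms and arbitrary built-in predicates. They include FDs, keys, conditional FDs and order dependencies. Our main contributions are the following:

1. We characterize the approximation ratios attainable from arbitrarily small sampling rates by statistics of the sample's conflict graph with exponentially small failure probability. They are exactly the ratios that neighborhood frequencies guarantee on conflict graphs of bounded degree (Theorem 1). Thus conflicts of unbounded degree add no further obstacle.
2. We prove the same for the exponential rate of the counting measure in [4, Sec. 8.3].
3. We derive ratio 2 for all binary DCs, $2-2^{1-\sigma}$ for $\sigma$ FDs, and 1 for perfect or claw-free conflict graphs. In the claw-free case, ratio 1 also holds for the counting measure (Theorem 2).
4. We show that $2-2^{1-\sigma}$ is optimal for $\sigma\ge2$ attribute-disjoint FDs. This bound holds even for estimators that read the data values and succeed only with probability $2/3$ (Theorem 3).

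Section 2 gives the background, and Section 3 states the characterization. Section 4 constructs the statistic, Section 5 treats particular constraints, and Section 6 discusses what remains open. The proofs are in Appendix A.

## 2 Background

### 2.1 Repairs and conflict graphs

Let $\Sigma$ be a set of binary DCs and $D$ an instance with $n$ tuples. The *conflict graph* $G$ has the tuples as vertices. Two tuples are adjacent if together they violate $\Sigma$, and a tuple that violates $\Sigma$ alone carries a loop. The consistent sub-instances are the independent sets of $G$, which contain no looped vertex. Loops do not count towards neighbors or degrees.

Write $\alpha(G)$ for the largest size of an independent set, and $Z_G(z)=\sum_I z^{|I|}$, summed over the independent sets. Throughout, $f$ is one of the two functions
$$f(G)=\alpha(G)\qquad\text{or}\qquad f(G)=\log_2 Z_G(1),$$
and the associated measure is $\mu(G)=1-f(G)/|V(G)|$.

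The first choice gives the *inconsistency degree* $\textit{inc-deg}^{c,g_3}(D,\Sigma)$. The second gives the *counting measure* $-\frac1n\log_2\big(1-\textit{inc-deg}^{all,\#}(D,\Sigma)\big)$, in the notation of [4]. In both cases,
$$f(G-v)\le f(G)\le f(G-v)+1. \tag{1}$$

A class of graphs is *hereditary* if it is closed under isomorphisms and induced subgraphs. The conflict graphs of all instances for a fixed $\Sigma$ form a hereditary class.

### 2.2 Samples and statistics

A *$p$-sample* $S$ contains each tuple independently with probability $p$. A *statistic* is a possibly randomized function of $n$ and the isomorphism type of $G[S]$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for all $n\ge n_0$. Here $c>0$ and $n_0$ may depend on the fixed parameters, but not on the graph.

**Definition 1.** Let $\rho\ge1$. The measure $\mu$ is *$\rho$-estimable* on a class $\mathcal C$ if for all $\varepsilon,p\in(0,1)$ there is a statistic $\hat\mu$ of a $p$-sample such that, for $G\in\mathcal C$, w.o.p.
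$$\mu(G)\le\hat\mu\le\rho\,\mu(G)+\varepsilon. \qquad\Box$$

Letting $p$ and $\varepsilon$ tend to zero slowly gives an estimate from $o(n)$ tuples with additive error $o(1)$.

**Example 1.** Consider $R(\mathit{Id},A,B)$ with the FD $A\to B$. Let $D_1$ consist of $n/2$ separate conflicting pairs. Let $D_2$ have one $A$-value and two $B$-values, each occurring $n/2$ times. Both instances have inconsistency degree $1/2$. Their $p$-samples have inconsistency degrees close to $p/2$ and $1/2$, respectively. So no fixed rescaling of the sample's own degree estimates both. $\Box$

## 3 Sampling and Locality

The *$R$-ball* of a vertex $v$ is the subgraph induced by the vertices within distance $R$ of $v$, rooted at $v$. For an isomorphism type $B$ of $R$-balls, let $\#_B(G)$ be the number of vertices whose $R$-ball has type $B$.

Following Benjamini and Schramm [3], call two sequences of graphs $(K_j)$ and $(K'_j)$ *locally equivalent* if:

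- $K_j$ and $K'_j$ have the same number $n_j\to\infty$ of vertices;
- all degrees are bounded by one constant;
- $\#_B(K_j)-\#_B(K'_j)=o(n_j)$ for every radius and every type $B$.

**Definition 2.** The measure $\mu$ is *$\rho$-local* on $\mathcal C$ if $\mu(K'_j)\le\rho\,\mu(K_j)+o(1)$ for all locally equivalent sequences in $\mathcal C$. $\Box$

This definition involves neither sampling nor graphs of unbounded degree.

**Theorem 1.** *Let $\mathcal C$ be a hereditary class, for instance the conflict graphs of a set of binary DCs. Let $\mu$ be the inconsistency degree or the counting measure, and let $\rho\ge1$. The following are equivalent:*

*(a) $\mu$ is $\rho$-estimable on $\mathcal C$.*

*(b) For every $\Delta$, $\mu$ is $\rho$-estimable on the members of $\mathcal C$ of maximum degree at most $\Delta$.*

*(c) $\mu$ is $\rho$-local on $\mathcal C$.* $\Box$

The main implication is from (c) to (a). The next example shows its difficulty.

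**Example 2.** Take two bounded-degree graphs and add all edges between them. An independent set now lies on one side, so a statistic must choose the better side. In a disjoint union of many such joins, of different sizes, it must make many choices from a single sample. Optimizing over all these choices can fit the sampling noise. In a general graph, the sides are not even given. $\Box$

## 4 Construction of the Statistic

The statistic builds a list of induced subgraphs, computes a lower bound on $f$ for each, and returns the best bound. The list must contain a sparse graph with nearly the full value of $f$. It must also be short enough for all the bounds to be valid simultaneously.

### 4.1 Finding a sparse subgraph

For a vertex set $A$, let $G_A$ be $G$ with all neighbors of vertices of $A$ deleted. Whether a sampled vertex belongs to $G_A$ can be read from the sample, provided $A$ is sampled too. Our first lemma is a sample-based variant of the container method of Kleitman and Winston [14].

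**Lemma 1.** *For all $p,\xi\in(0,1)$ there is an integer $M$ with the following property. If $G$ has at most $n$ vertices, then w.o.p. a $p$-sample contains a set $A$, with $|A|\le\xi n$, such that $f(G_A)\ge f(G)-\xi n$ and at most $\xi n$ vertices of $G_A$ have degree at least $M$.* $\Box$

This alone is insufficient. Making $A$ smaller shortens the list, but it increases $M$ and weakens each estimate. We therefore apply Lemma 1 at several scales and find two consecutive scales whose graphs differ in few vertices, as in the proof of the strong regularity lemma [2]. We search over the smaller sets $A$, and lower the degrees further by a random process that needs almost no search.

Given a sequence of vertices, called *pivots*, the *pivot process* treats them in order. If the current pivot is still in the graph, it is deleted together with its remaining neighbors. Otherwise nothing happens. The next lemma uses the charging argument for random pivots [1, 26] and their known effect on degrees [6].

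**Lemma 2.** *Fix $r,\varepsilon\in(0,1)$ and positive integers $M,M',d$. Let $H$ have maximum degree less than $M$, with its vertices in an $n$-element set $V$. Suppose $H-X$ has maximum degree less than $M'$. Run the pivot process on $H$ with $m=\lceil rn\rceil$ independent uniform elements of $V$. Then w.o.p. it deletes at most $2|X|+\varepsilon n+mM'$ vertices, and the remaining graph has at most $2e^{-rd}n$ vertices of degree greater than $d$.* $\Box$

Only the probability bound depends on $M$. The two conclusions do not.

### 4.2 Evaluating a sparse subgraph

Let $G^\Delta$ be $G$ with all vertices of degree greater than $\Delta$ deleted. Fix $n,\Delta,R$. For a graph $G$ with at most $n$ vertices, define
$$P_B(G,q)=\frac1n\,\mathbb E\,\#_B\big(G[W]^\Delta\big),$$
where $W$ is a $q$-sample and $B$ is one of the finitely many types of $R$-balls of maximum degree at most $\Delta$. We extrapolate in $q$, an idea that goes back to Good and Toulmin [9].

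**Lemma 3.** *For all positive integers $\Delta,R$ and all $\eta,p\in(0,1)$, there are a finite set $Q\subset(0,p]$ and $\theta>0$ with the following property, for every $n$. If $G$ and $G'$ have at most $n$ vertices and $|P_B(G,q)-P_B(G',q)|\le\theta$ for all $B$ and all $q\in Q$, then $|\#_B(G^\Delta)-\#_B(G'^{\Delta})|\le\eta n$ for all $B$.* $\Box$

Most graphs on our list need not be sparse, so the lower bound must be valid for all of them.

**Lemma 4.** *Let $\mu$ be $\rho$-local on a hereditary class $\mathcal C$. Fix $\varepsilon,p,r\in(0,1)$ and put $\Delta=\lceil r^{-1}\ln(2/\varepsilon)\rceil$. There are an integer $d$ with $\gamma:=3e^{-rd}\le\varepsilon$, a constant $c>0$, and a statistic $g$ of a $p$-sample such that the following holds for all large $n$ and every $H\in\mathcal C$ with at most $n$ vertices.*

*(i) With probability at least $1-e^{-cn}$, $g\le f(H)$.*

*(ii) Suppose $K$ is obtained from $H$ by deleting at most $\gamma n$ vertices, has maximum degree at most $d$, and has at most $\varepsilon n$ vertices of degree greater than $\Delta$. Then, with probability at least $1-e^{-cn}$,*
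$$n-g\le\rho\,(n-f(K)+\varepsilon n)+\varepsilon n. \qquad\Box$$

### 4.3 The statistic

Assume (c), and fix $\varepsilon,p\in(0,1)$. Put $k=\lceil1/\varepsilon\rceil$ and $p'=p/(8(k+3))$. We use independent $p'$-samples $S_0,\dots,S_k,S^*$ and $\lceil p'n\rceil$ independent uniform pivots.

These can be generated from one $p$-sample. Its vertices, in random order, form a uniform sequence of distinct vertices. W.o.p. that sequence has at least $pn/2$ entries, and we need at most $pn/2$ distinct vertices. The pattern of repetitions can be drawn knowing only $n$.

Let $h$ be the binary entropy function. We choose the constants backwards, starting from $\xi_k=\varepsilon/4$. Whenever $\xi_i$ is defined, let $M_i$ be given by Lemma 1 for $p',\xi_i$. For $i=k-1,\dots,0$:

1. Put $r_i=\min\{p',\varepsilon/M_{i+1}\}$ and $m_i=\lceil r_in\rceil$.
2. Take $\Delta_i,d_i,\gamma_i,c_i,g_i$ from Lemma 4, applied to $\varepsilon,p',r_i$.
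3. Choose $\xi_i>0$ with $\xi_i\le\xi_{i+1}/2$, $\ \xi_i\le e^{-r_id_i}$ and $4h(2\xi_i)\le c_i$.

A *candidate of level $i$*, for $0\le i<k$, is specified by two sets, each of size at most $2\xi_in$:
$$A\subseteq S_0\cup\dots\cup S_i,\qquad O\subseteq\{1,\dots,m_i\}.$$
The candidate is the graph left by the pivot process on $G_A$, run with the first $m_i$ pivots and omitting the positions in $O$.

The subgraph that $S^*$ induces in a candidate can be read from the sample. We evaluate $g_i$ on this subgraph for every candidate of every level $i$. If $g_{\max}$ is the largest value obtained, the output is $\hat\mu=1-g_{\max}/n$.

## 5 Ratios for Classes of Constraints

Theorem 1 reduces the design of statistics to questions about bounded-degree graphs. Below, "perfect" and "claw-free" refer to the graph on the unlooped vertices. A graph is claw-free if no vertex has three pairwise non-adjacent neighbors.

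**Theorem 2.** *Let $\Sigma$ be a set of binary DCs. On its conflict graphs:*

*(a) The inconsistency degree is $2$-estimable.*

*(b) If $\Sigma$ consists of $\sigma\ge1$ FDs, the inconsistency degree is $(2-2^{1-\sigma})$-estimable.*

*(c) If all these graphs are perfect, the inconsistency degree is $1$-estimable.*

*(d) If all these graphs are claw-free, both measures are $1$-estimable.* $\Box$

Part (b) obtains from a passive sample, up to the additive error, the ratio that [19] obtains from the whole database.

**Example 3.** The order dependency
$$\neg\exists xyx'y'\,\big(R(x,y)\wedge R(x',y')\wedge x<x'\wedge y>y'\big)$$
has comparability graphs as its conflict graphs, so (c) applies. Two keys on one relation give line graphs of bipartite multigraphs, so (d) applies. Part (d) also covers the constraint that no person occurs in two different tuples of $\mathit{Pair}(x,y)$, whose conflict graphs need not be perfect. $\Box$

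The next lower bound allows more general estimators than Definition 1 does.

**Theorem 3.** *Let $\sigma\ge2$, and consider $R(\mathit{Id},A_1,B_1,\dots,A_\sigma,B_\sigma)$ with the FDs $A_i\to B_i$. For every $1\le\rho<2-2^{1-\sigma}$ there are $\varepsilon,p>0$ such that, for all large even $n$, no estimator that reads the tuples of a $p$-sample satisfies*
$$\textit{inc-deg}^{c,g_3}(D,\Sigma)\le\hat\mu\le\rho\cdot\textit{inc-deg}^{c,g_3}(D,\Sigma)+\varepsilon$$
*with probability at least $2/3$ on every instance $D$ with $n$ tuples.* $\Box$

Hence the optimal ratio for these FDs is exactly $2-2^{1-\sigma}$. In particular, no constant below 2 works for all sets of binary DCs.

## 6 Extensions and Discussion

### 6.1 Weaker requirements on the statistic

The implication from (b) to (c) uses both restrictions in Definition 1: the failure probability is exponentially small, and the statistic reads only conflicts. Theorem 3 shows that dropping them does not help for attribute-disjoint FDs. We do not know whether this is so for all binary DCs built from equalities and inequalities.

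### 6.2 Sample size and running time

Our proof uses compactness and gives no rate at which $p$ may tend to zero. The statistic also searches exhaustively through candidates and through members of $\mathcal C$. It is open whether $O(n/\log n)$ tuples and polynomial time suffice for fixed $\varepsilon$, as they do for one key.

### 6.3 Constraints with more atoms

Lemma 2 does not extend directly to conflict hypergraphs. With hyperedges $\{x,u_j,w_j\}$ for $j\le m$, a random greedy order keeps $x$ with probability of order $m^{-1/2}$. It must then delete $m$ tuples, although one deletion suffices. A characterization for arbitrary DCs remains open.

## References

1. N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
2. N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
3. I. Benjamini, O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.*, 2001.
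4. L. Bertossi. Repair-based degrees of database inconsistency: computation and complexity. arXiv:1809.10286, 2018.
5. E. Blais, C. Seth. Testing graph properties with the container method. *FOCS*, 2023.
6. G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.
7. M. Chudnovsky, P. Seymour. The roots of the independence polynomial of a clawfree graph. *J. Combin. Theory B*, 2007.
8. P. Csikvári, P. Frenkel. Benjamini–Schramm continuity of root moments of graph polynomials. *European J. Combin.*, 2016.
9. I. Good, G. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
10. D. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.*, 1983.
11. M. Kapralov, S. Khanna, M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.
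12. M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.
13. J. Kivinen, H. Mannila. Approximate inference of functional dependencies from relations. *Theoret. Comput. Sci.*, 1995.
14. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
15. J. Klusowski, Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.
16. F. Kuhn, T. Moscibroda, R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.
17. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *PODS*, 2018.
18. L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Math.*, 1972.
19. D. Miao, Z. Cai, J. Li, X. Gao, X. Liu. Complexity and efficient algorithms for data inconsistency evaluating and repairing. arXiv:2001.00315, 2020.
20. H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
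21. M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.
22. V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.
23. P. Peng, C. Sohler. Estimating graph parameters from random order streams. *SODA*, 2018.
24. A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.
25. G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
26. N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. Preprint, 2022.

## Appendix A. Proofs of Results

We use the inequalities of Azuma and McDiarmid. We also use that a set with at most $n$ elements has at most $2^{h(x)n}$ subsets of size at most $xn$, for $x\le1/2$.

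**Proof of Lemma 1:** Choose $0<\zeta\le\xi/2$ with $2h(\zeta)\le\xi/2$. Choose an integer $L\ge2/\zeta$ with $2\ln(eL)/L\le p\zeta/4$, and put $M=\lceil4L/\zeta^2\rceil$.

Fix an independent set $I$. For $T\subseteq I$, let $U(T)$ consist of the vertices of $I$ that have at least $L$ neighbors in $G_T$. Call a vertex of $G_T$ *safe* if it has at most $2L/\zeta$ neighbors in $I\setminus U(T)$. For a vertex set $J$, let $U(T,J)$ consist of the safe vertices that belong to $G_{T\cup J}$ and have degree at least $M$ there.

Over all $T,J$ of size at most $n/L$, this defines at most $2(eL)^{2n/L}$ sets. The sample misses a set of size at least $\zeta n/2$ with probability at most $e^{-p\zeta n/2}$. So, except with probability $2e^{-p\zeta n/4}$, it meets all such large sets in this family. Assume that it does.

Start with $T=\emptyset$. While $U(T)$ contains a sampled vertex, add one such vertex to $T$. Each addition deletes at least $L$ vertices from $G_T$, so $|T|\le n/L$. At the end, $|U(T)|<\zeta n/2$. Since $I$ is independent, all of $I$ remains in $G_T$. Each vertex of $I\setminus U(T)$ has fewer than $L$ neighbors in $G_T$, so at most $\zeta n/2$ vertices are unsafe.

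Next start with $J=\emptyset$. While $U(T,J)$ contains a sampled vertex, add one such vertex to $J$. In the same way, $|J|\le n/M$, and at the end $|U(T,J)|<\zeta n/2$.

Put $A=T\cup J$. Then $|A|\le\zeta n$, and at most $\zeta n$ vertices of $G_A$ have degree at least $M$. The number of vertices of $I$ missing from $G_A$ is at most
$$\frac{\zeta n}{2}+\frac nM\cdot\frac{2L}{\zeta}\le\zeta n .$$

For $f=\alpha$, it suffices to take $I$ of maximum size. For the counting measure, Markov's inequality shows that w.o.p. the construction succeeds for at least half of all independent sets. There are at most $2^{h(\zeta)n}$ possibilities for $A$, and at most that many for the part of $I$ outside $G_A$. Thus one of the sets $A$ constructed satisfies
$$Z_{G_A}(1)\ge2^{-1-2h(\zeta)n}Z_G(1),$$
which proves the claim for large $n$. $\Box$

**Proof of Lemma 2:** Let $a_t$ count the vertices outside $X$ deleted at step $t$ by a pivot in $X$. Let $b_t$ count the vertices in $X$ deleted at step $t$ by a pivot outside $X$. Given the past, both have expectation $1/n$ times the number of remaining edges between $X$ and its complement. Also $|a_t-b_t|\le M$ and $\sum_tb_t\le|X|$. By Azuma's inequality, w.o.p. $\sum_ta_t\le|X|+\varepsilon n$.

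Every other deleted vertex either lies in $X$, or lies outside $X$ and is deleted by a pivot outside $X$. There are at most $|X|+mM'$ of these. This proves the first bound.

Let $u_t$ count the remaining vertices of degree greater than $d$ after step $t$. Degrees only decrease, and each counted vertex is deleted at the next step with probability at least $d/n$. Hence $u_t(1-d/n)^{-t}$ is a supermartingale.

One step changes $u_t$ by at most $M^2$, and $(1-d/n)^{-m}$ is bounded. So the supermartingale has bounded increments, and w.o.p. it ends below $2n$. This gives $u_m\le2e^{-rd}n$. $\Box$

**Proof of Lemma 3:** Fix $G$, a type $B$ and a vertex $v$. Let $F(W)=1$ if $v$ belongs to $G[W]^\Delta$ and has an $R$-ball of type $B$ there. Let $F(W)=0$ otherwise.

Put $\kappa=(\Delta+1)^{R+2}$. Every $W$ contains a set $C(W)$ of at most $\kappa$ vertices such that
$$C(W)\subseteq W'\subseteq W\quad\Longrightarrow\quad F(W')=F(W).$$
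There are three cases, with all degrees taken in $G[W]$.

- If $v\notin W$, take the empty set.
- If $v$ has degree greater than $\Delta$, take $v$ and $\Delta+1$ of its neighbors.
- Otherwise take the $R$-ball of $v$ in $G[W]^\Delta$ and all neighbors of its vertices in $W$. For each of those neighbors with degree greater than $\Delta$, also take $\Delta+1$ of its own neighbors.

In the last case, passing to $W'$ preserves all neighbors of the ball's vertices, and preserves which of them are truncated.

For $A\subseteq W$, define the polynomial
$$\pi_{A,W}(z)=\sum_{A\subseteq W'\subseteq W}F(W')\,z^{|W'\setminus A|}(1-z)^{|W\setminus W'|}.$$
List $C(W)\setminus A$ as $w_1,\dots,w_s$. Splitting the sum according to the first absent $w_l$ gives
$$\pi_{A,W}(z)=z^sF(W)+\sum_{l=1}^s z^{l-1}(1-z)\,\pi_{A\cup\{w_1,\dots,w_{l-1}\},\,W\setminus\{w_l\}}(z).$$
For complex $z$ with $|1-z|\le1/(4\kappa)$, we have $|z|^l\le e^{1/4}<4/3$ for all $l\le\kappa$. Induction on $|W|$ therefore gives
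$$|\pi_{A,W}(z)|\le\frac43+\kappa\cdot\frac43\cdot\frac1{4\kappa}\cdot2=2 .$$

For $q\in(0,1]$ and a $q$-sample $W$, we have $\pi_{\emptyset,V(G)}(qz)=\mathbb E\,\pi_{\emptyset,W}(z)$. This holds for $z\in[0,1]$ by sampling twice, and hence as a polynomial identity. Summing over $v$ shows that $|P_B(G,z)|\le2$ on
$$\Omega=\bigcup_{0<q\le1}\{z:|z-q|<q/(4\kappa)\}.$$
This connected open set contains $(0,1]$ and depends on neither $G$ nor $n$.

Suppose the lemma fails. Take a counterexample for $\theta=1/j$, with $Q$ consisting of the first $j$ rationals in an enumeration of those in $(0,p]$. Along a subsequence, the offending type $B$ is fixed. By Montel's theorem, along a further subsequence the differences $P_B(G,\cdot)-P_B(G',\cdot)$ converge locally uniformly on $\Omega$. The holomorphic limit vanishes at all rationals in $(0,p]$, so it is identically zero. But its absolute value at $1$ is at least $\eta$, a contradiction. $\Box$

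**Proof of Lemma 4:** We first put locality in a finite form. There are $R,\eta$ such that the following holds for large $n$. If $K,K'\in\mathcal C$ have at most $n$ vertices and maximum degree at most $\Delta$, and their counts of each type of $R$-ball differ by at most $\eta n$, then
$$n-f(K')\le\rho\,(n-f(K))+\varepsilon n. \tag{2}$$

Otherwise there are counterexamples with $n\to\infty$ whose ball counts differ by $o(n)$ at every fixed radius. Their sizes then differ by $o(n)$, and the failure of (2) forces $f(K)>\varepsilon n$. Delete $o(n)$ vertices to give both graphs the same size $n'$. The resulting sequences lie in $\mathcal C$ and are locally equivalent. Since $\rho\ge1$,
$$n'-f(K')\ge\rho\,(n'-f(K))+\varepsilon n-o(n),$$
contrary to locality.

*Constants.* Take $Q,\theta$ from Lemma 3 for $\Delta,R,\eta,p$. Put
$$\Lambda=(\Delta+1)^R,\qquad d'=\lceil4d/p\rceil,\qquad\gamma'=8(d'+1)\gamma/p .$$
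Since $\gamma=3e^{-rd}$, we can choose $d$ so large that $\gamma\le\varepsilon$ and $\Lambda(d'+1)(\gamma+\gamma')\le\theta/4$.

*The statistic.* For $W\subseteq V(H)$, write $\Phi_{B,q}(W)=P_B(H[W],q/p)$. Let $S$ be the sample. Call $E\subseteq S$ *admissible* if $|E|\le\gamma n$ and $H[S\setminus E]$ has maximum degree at most $d$.

If no set is admissible, put $g=0$. Otherwise choose an admissible $E$. Say that a graph $K'\in\mathcal C$ with at most $n$ vertices *fits* if
$$|P_B(K',q)-\Phi_{B,q}(S\setminus E)|\le\theta/2\qquad\text{for all }B\text{ and all }q\in Q.$$
Let $g$ be the minimum of $f(K')$ over the graphs that fit, or $0$ if none does.

*Claim.* Fix $Y$ with $|Y|\le\gamma'n$ such that $H-Y$ has maximum degree at most $d'$. Then w.o.p. $H-Y$ fits for every admissible $E$.

To see this, suppose $H[W]$ has maximum degree at most $d'$. Deleting one vertex from a subsample of $W$ changes its truncation at $\Delta$ by removing at most one vertex and adding at most $d'$. Each of these changes affects at most $\Lambda$ balls. Hence deleting one vertex from $W$ changes $\Phi_{B,q}(W)$ by at most $\Lambda(d'+1)/n$.

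By McDiarmid's inequality, w.o.p. each $\Phi_{B,q}(S\setminus Y)$ is within $\theta/4$ of its mean, which is $P_B(H-Y,q)$. Comparing both sets with $S\setminus(E\cup Y)$ gives
$$|\Phi_{B,q}(S\setminus E)-\Phi_{B,q}(S\setminus Y)|\le\Lambda(d'+1)(\gamma+\gamma')\le\theta/4 .$$
This proves the claim.

*Part (i).* Take an inclusion-maximal set $F$ of non-loop edges of $H$ with maximum degree at most $d'$. Let $Y$ be the set of vertices of $F$-degree exactly $d'$. By maximality, all non-loop edges of $H-Y$ belong to $F$. If $|Y|\le\gamma'n$, the claim shows that w.o.p. $g\le f(H-Y)\le f(H)$.

Suppose instead that $|Y|>\gamma'n$. Count the vertices of $Y\cap S$ that have more than $d$ sampled $F$-neighbors. Since $pd'\ge4d$, Chebyshev's inequality shows that this count has mean at least
$$p|Y|/2>4(d'+1)\gamma n .$$
One vertex changes the count by at most $d'+1$. So w.o.p. it exceeds $(d'+1)\gamma n$.

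If $E$ were admissible, every counted vertex would belong to $E$ or have an $F$-neighbor in $E$. That accounts for at most $(d'+1)\gamma n$ vertices. Hence no set is admissible, and $g=0$.

*Part (ii).* Put $Y=V(H)\setminus V(K)$. The set $Y\cap S$ is admissible, and by the claim $K$ fits w.o.p. For any other $K'$ that fits, the values $P_B(K',q)$ and $P_B(K,q)$ differ by at most $\theta$. Lemma 3 lets us apply (2) to $K^\Delta$ and $K'^\Delta$, both of which belong to $\mathcal C$. With (1), this gives
$$n-f(K')\le n-f(K'^\Delta)\le\rho\,(n-f(K^\Delta))+\varepsilon n\le\rho\,(n-f(K)+\varepsilon n)+\varepsilon n. \qquad\Box$$

**Proof of Theorem 1:** The implication from (a) to (b) is immediate.

*From (c) to (a).* We analyze the statistic of Section 4.3.

There are at most $2^{2h(2\xi_i)n}\le e^{c_in/2}$ candidates of level $i$. They are induced subgraphs of $G$, determined independently of $S^*$. By Lemma 4(i) and a union bound, w.o.p. $g_{\max}\le f(G)$. Thus $\hat\mu\ge\mu(G)$.

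It remains to exhibit a good candidate. Put $H_{-1}=G$. For $i=0,\dots,k$, apply Lemma 1 to $H_{i-1}$, with the sample $S_i$ and the parameter $\xi_i$. W.o.p. this gives sets $A_i$ and graphs
$$H_i=(H_{i-1})_{A_i}=G_{A_0\cup\dots\cup A_i}.$$
Since $\sum_i\xi_i\le\varepsilon$, each of them satisfies $f(H_i)\ge f(G)-\varepsilon n$.

The graphs are nested, so for some $0\le i<k$ at most $n/k\le\varepsilon n$ vertices of $H_i$ are missing from $H_{i+1}$. Fix this $i$ and define two sets.

- $X$ consists of these missing vertices and the vertices of degree at least $M_{i+1}$ in $H_{i+1}$. Then $|X|\le2\varepsilon n$, and $H_i-X$ has maximum degree less than $M_{i+1}$.
- $Y$ consists of the vertices of degree at least $M_i$ in $H_i$. Then $|Y|\le\xi_in$.

All these choices are independent of the pivots and of $S^*$.

Let $A=A_0\cup\dots\cup A_i$, so that $|A|\le2\xi_in$. Let $O$ consist of the positions $t\le m_i$ whose pivot lies in $Y$. W.o.p. $|O|\le2\xi_in$. Then $(A,O)$ specifies a candidate $H$ of level $i$.

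The graph $H-Y$ is exactly the result of the pivot process on $H_i-Y$, which has maximum degree less than $M_i$. Apply Lemma 2 to it with $X\setminus Y$ and $M'=M_{i+1}$, once for $d=d_i$ and once for $d=\Delta_i$. W.o.p. the number of vertices that the process deletes is at most
$$4\varepsilon n+\varepsilon n+m_iM_{i+1}\le7\varepsilon n .$$
Moreover, $H-Y$ has at most $2e^{-r_id_i}n$ vertices of degree greater than $d_i$, and at most $\varepsilon n$ of degree greater than $\Delta_i$.

Obtain $K$ from $H-Y$ by deleting the vertices of degree greater than $d_i$. Together with $Y$, these number at most $\gamma_in\le\varepsilon n$. Hence $H$ and $K$ satisfy the hypotheses of Lemma 4(ii), and (1) gives $f(K)\ge f(G)-9\varepsilon n$. Therefore, w.o.p.
$$\hat\mu\le\rho\,(\mu(G)+10\varepsilon)+\varepsilon\le\rho\,\mu(G)+11\rho\varepsilon .$$
Rescaling $\varepsilon$ proves (a).

*From (b) to (c).* Suppose (c) fails. Then there are $\varepsilon>0$ and locally equivalent sequences in $\mathcal C$, with degrees at most some $\Delta\ge1$, such that
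$$\mu(K'_j)>\rho\,\mu(K_j)+\varepsilon\qquad\text{for all }j.$$
Take the statistic given by (b) for $\Delta$, $\varepsilon$ and $p=1/(2e\Delta)$. Let its failure probability be at most $e^{-cn}$. Choose $0<\zeta\le1/4$ with $h(2\zeta)\le c/2$, and an integer $s$ with $2^{-s}\le\zeta/10$. Write $n=n_j$.

In either graph, a vertex lies in at most $(e\Delta)^s$ connected sets of size $s$. So with probability at least $9/10$, at most $\zeta n$ sampled vertices lie in components of the sample with more than $s$ vertices.

Consider each of the finitely many connected graphs $F$ with at most $s$ vertices. The expected number of components of the sample isomorphic to $F$ is a fixed linear combination of the counts of $s$-balls. These expectations therefore agree for $K_j$ and $K'_j$ up to $o(n)$. One vertex changes the number of such components by at most $\Delta+1$, so with probability $1-o(1)$ it is within $o(n)$ of its expectation.

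Let $x_F$ be this expectation for $K_j$. Let $H^*$ be the graph with $\max\{0,\lfloor x_F-\zeta'n\rfloor\}$ components of each type $F$, where $\zeta'>0$ is a sufficiently small constant. For large $j$ and for either graph, with probability at least $1/2$ the sample can be turned into a copy of $H^*$ by deleting at most $2\zeta n$ vertices.

Since $p\le1/2$, deleting vertices from a set does not decrease its probability of being the sample. Each resulting set arises from at most $2^{h(2\zeta)n}$ original sets. Hence, for both $K_j$ and $K'_j$, the sample is isomorphic to $H^*$ with probability at least
$$2^{-1-h(2\zeta)n}\ge\tfrac12e^{-cn/2}.$$

On input $(n,H^*)$, the statistic must therefore be correct for each of the two graphs with probability at least $1-2e^{-cn/2}>1/2$. Some output is then both at least $\mu(K'_j)$ and at most $\rho\,\mu(K_j)+\varepsilon$, a contradiction. $\Box$

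**Proof of Theorem 2:** By Theorem 1, it suffices to prove locality. Looped vertices lie in no independent set. Their number, and the ball counts of the graph without them, are determined by the original ball counts. We may therefore discard them.

Write $\tau(K)=|V(K)|-\alpha(K)$ and $y(U)=\sum_{v\in U}y_v$. Define
$$\lambda_t(K)=\min\big\{\,y(V(K)) : y\in[0,1]^{V(K)},\ y(U)\ge|U|-1\text{ for all cliques }U\text{ with }|U|\le t\,\big\}.$$
Clearly $\lambda_t\le\tau$.

Locally equivalent sequences have the same $\lambda_t$ up to $o(n)$. This is a case of the locality of covering programs [16], and here is a direct argument. A deficit in a constraint can be removed at equal cost, so $\lambda_t$ is the minimum over the cube of
$$y(V(K))+\sum_U\max\{0,|U|-1-y(U)\}.$$
For maximum degree $\Delta$, the subgradients have coordinates bounded by $C=2^\Delta+1$. Run $T$ steps of projected subgradient descent from $0$, with step size $1/(C\sqrt T)$ and derivative zero at the kinks. The average iterate is within $Cn/\sqrt T$ of the minimum. Its objective value is a sum, over the vertices, of a fixed function of their $(T+1)$-balls. Letting $T$ grow proves the assertion.

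Consequently, the inconsistency degree is $\rho$-local whenever, for each $\Delta$, there is a $t$ with $\tau\le\rho\lambda_t$ on the conflict graphs of maximum degree at most $\Delta$.

(a) Rounding at $1/2$ gives $\tau\le2\lambda_2$.

(c) The vertices of a perfect graph $K$ can be partitioned into $\alpha(K)$ cliques [18]. Summing their constraints gives $\lambda_{\Delta+1}=\tau$.

(b) For $\sigma=1$, the conflict graph is a disjoint union of complete multipartite graphs, so (c) applies. For $\sigma\ge2$ we use the triangle elimination of [19]. Remove a maximal family of $s$ disjoint triangles, leaving $K^\circ$.

In $K^\circ$, each left-hand-side value of an FD occurs with at most two right-hand-side values. So the conflicts caused by each FD form a bipartite graph, and $K^\circ$ is $2^\sigma$-colorable. An $\ell$-colorable graph with $\ell\ge2$ satisfies $\tau\le(2-2/\ell)\lambda_2$ [10]. Since $2-2^{1-\sigma}\ge3/2$,
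$$\tau(K)\le3s+(2-2^{1-\sigma})\lambda_2(K^\circ)\le(2-2^{1-\sigma})\big(2s+\lambda_2(K^\circ)\big)\le(2-2^{1-\sigma})\lambda_3(K).$$

(d) Write $Z_K(z)=\prod_l(1+\beta_lz)$, with at most $n$ factors. We use three published facts.

- For claw-free $K$, all roots of $Z_K$ are real [7]. Hence $\beta_l>0$.
- For maximum degree at most $\Delta$, $Z_K$ has no root of modulus less than $1/(e(\Delta+1))$ (Shearer's bound; see [24]).
- For each $t\ge1$, the power sum $\sum_l\beta_l^t$ is a fixed linear combination of the numbers of connected induced subgraphs of each type with at most $t$ vertices [8, 22].

Thus each power sum agrees up to $o(n)$ along locally equivalent sequences. Fix $z>0$, and approximate $\beta\mapsto\ln(1+\beta z)$ uniformly on $[0,e(\Delta+1)]$ by polynomials without constant term. It follows that $\ln Z_K(z)$ also agrees up to $o(n)$.

Taking $z=1$ proves that the counting measure is $1$-local. For $z>1$,
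$$\alpha(K)\ln z\le\ln Z_K(z)\le\alpha(K)\ln z+n\ln2 .$$
Letting $z$ grow proves the same for the inconsistency degree. $\Box$

**Proof of Theorem 3:** We compare a planted distribution with a random one, as in the lower bound for cuts in [11]. Choose $\varepsilon,\eta>0$ with
$$\rho/2+\varepsilon<1-2^{-\sigma}-\eta .$$
Put $m=n/2$ and $N=\lceil\eta^2m/\sigma\rceil$.

For $t\le m$ and $i\le\sigma$, choose $a_{t,i}\in\{1,\dots,N\}$ independently and uniformly. Given bits $s_{t,i}$, create two tuples for each $t$. They have identifiers $(t,j)$, for $j\in\{0,1\}$, and values
$$A_i=a_{t,i},\qquad B_i=s_{t,i}\oplus j .$$
A set of tuples is consistent exactly when some assignment of bits $x(i,a)$ satisfies $B_i=x(i,A_i)$ for all its tuples and all $i$.

*Planted distribution.* Choose independent uniform bits $x(i,a)$ and $u_t$, and put $s_{t,i}=x(i,a_{t,i})\oplus u_t$. The tuples $(t,u_t)$ form a consistent set, so the inconsistency degree is at most $1/2$.

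*Random distribution.* Choose all $s_{t,i}$ independently and uniformly. A fixed assignment agrees with one tuple of pair $t$ with probability $2^{1-\sigma}$, independently over $t$, and never agrees with both. Apply Hoeffding's inequality and a union bound over the $2^{\sigma N}$ assignments. Except with probability $2^{\sigma N}e^{-2\eta^2m}=o(1)$, every consistent set has at most $(2^{1-\sigma}+\eta)m$ tuples. The inconsistency degree is then at least $1-2^{-\sigma}-\eta$.

An estimator as in the statement would therefore distinguish the two distributions with advantage at least $1/3-o(1)$. We show that this is impossible for small $p$.

Call $t$ *touched* if one of its tuples is sampled, which has probability at most $2p$. Form the bipartite graph that joins each touched $t$ to the $\sigma$ nodes $(i,a_{t,i})$. A cycle through $\ell$ touched indices requires $\ell$ equalities between disjoint pairs of the variables $a_{t,i}$. Hence the probability of a cycle is at most
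$$\sum_{\ell\ge2}\Big(\frac{2pm\sigma}{N}\Big)^\ell\le\sum_{\ell\ge2}\Big(\frac{2p\sigma^2}{\eta^2}\Big)^\ell\le\frac1{10}$$
for a sufficiently small constant $p$.

Condition on the sampled identifiers and on all the $a_{t,i}$. These have the same law in both distributions. If the bipartite graph is a forest, order the touched indices so that each shares at most one node with its predecessors.

In the planted distribution, each vector $(s_{t,i})_{i\le\sigma}$ then involves a fresh bit $u_t$ and at least $\sigma-1$ fresh bits of $x$. It is therefore uniform and independent of the earlier vectors, just as in the random distribution. So the two laws of the sample have total variation distance at most $1/10$, which contradicts the advantage above. $\Box$
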